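# On the Optimal Regret of Online Submodular Minimization with Simultaneous Function Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

In online submodular minimization with $k$-point feedback, a learner chooses a subset of $n$ elements in each of $T$ rounds and sees the loss function at $k$ sets, all named in advance. The best known regret is $O(n\sqrt{T/k})$, compared with $\Theta(\sqrt{nT})$ under full information. We show that the minimax regret against adaptive adversaries is
$$\widetilde\Theta\Big(\min\big\{T,\ \sqrt{nT}+(n/k)^{1/3}T^{2/3}\big\}\Big)$$
whenever $k\ge4\lceil\log_2n\rceil+4$ and $kT\le cn^2/\log^2n$, for an absolute constant $c>0$. The upper bound writes a subgradient as a telescoping series over perturbation sizes and samples one term. It holds for every horizon, and it lowers the sample complexity of the stochastic problem from $O(n^2/(k\epsilon^2))$ to $\widetilde O(n/\epsilon^2+n/(k\epsilon^3))$. The lower bound shows that the $T^{2/3}$ term is unavoidable in this range, even with exact function values.

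## 1 Introduction

We study *online submodular minimization with $k$-point feedback*. In round $t$, an adversary who has seen the learner's earlier choices selects a submodular function $f_t:2^{[n]}\to[0,1]$, where $n\ge2$. The learner selects an action $S_t$ and $k$ query sets at the same time. It pays $f_t(S_t)$ and observes $f_t$ on the query sets. Its goal is to minimize the regret
$$\mathcal R=\mathbb E\Big[\sum_{t=1}^Tf_t(S_t)-\min_{S\subseteq[n]}\sum_{t=1}^Tf_t(S)\Big].\tag{1}$$
Let $\mathcal R^*(n,k,T)$ be the minimax value of (1). Simultaneous queries describe experiments that must be launched together, before any outcome is known.

With $n+1$ queries one can compute a subgradient of the Lovász extension and obtain the optimal regret $\Theta(\sqrt{nT})$ (Hazan and Kale, 2012). Ito (2019) introduced $k$-point feedback for i.i.d. submodular functions. For $2\le k\le n$ he proved that the optimization error is $O(n/\sqrt{kT})$, and that it is $\Omega(n/\sqrt{2^kT}+\sqrt{n/T})$ when this quantity is below a constant. Used in online gradient descent, his estimator gives regret $O(n\sqrt{T/k})$. See Appendix A for further background.

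These bounds agree for constant $k$ and for $k$ of order $n$. At $k=\log_2 n$ they differ by almost $\sqrt n$, and the upper bound is vacuous for $T\le n^2/k$. This leads to our first question.

> **Q1:** *Can logarithmically many simultaneous evaluations beat the regret $n\sqrt{T/k}$ by a polynomial factor?*

**Contribution 1.** They can. We start from the idea of Ma and Huang (2025): write a derivative as a telescoping series of finite differences with shrinking perturbations, and sample one term. On the Boolean cube, a perturbation of size $\mu$ flips a $2\mu$ fraction of the elements. A large perturbation hides which element changed the function value, while a small one needs a large importance weight. We attach a non-adaptive decoder to each perturbation size and telescope the decoded differences. An increment vanishes when two consecutive decoders agree, which makes its second moment independent of $n$ (Theorem 3.1).

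**Contribution 2.** With $k\ge4\lceil\log_2n\rceil+4$ queries, the resulting algorithm has regret $\widetilde O(\sqrt{nT}+(n/k)^{1/3}T^{2/3})$ (Theorem 3.2). In the stochastic setting this improves on Ito's sample complexity, up to logarithms, for all $\epsilon\gg1/n$. It matches his lower bound up to logarithms once $k\ge1/\epsilon$ (Corollary 3.3).

The $T^{2/3}$ term comes from smoothing. For convex Lipschitz losses with two exact evaluations, smoothing can be made arbitrarily fine at no cost (Agarwal et al., 2010; Shamir, 2017). One might therefore expect the term to be removable.

> **Q2:** *Can a better algorithm attain $\sqrt{nT}$ with few simultaneous evaluations?*

**Contribution 3.** No algorithm can. We prove a lower bound of order $\min\{T,(n/(k\log n))^{1/3}T^{2/3}\}$ for $kT\le cn^2/\log^2n$ (Theorem 4.1). This determines $\mathcal R^*$ within a factor $O(\log^2n)$ in that range. For example, take $T=n^{3/2}$ and $k=\lceil\log^2n\rceil$. The previous upper bound is vacuous and the previous lower bound is $n^{5/4}$. The minimax regret is $\widetilde\Theta(n^{4/3})$.

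## 2 The Derivation of the Telescoping Estimator

This section builds a subgradient estimator for one submodular function $f:2^{[n]}\to[0,1]$. Proofs are in the appendix. We write $\partial_ih(A)=h(A\cup\{i\})-h(A\setminus\{i\})$. Submodularity means that $\partial_ih(A)$ is nonincreasing in $A$.

### 2.1 A Smoothed Subgradient

The Lovász extension is $f^L(x)=\int_0^1f(\{i:x_i>s\})\,ds$ for $x\in[0,1]^n$. For an ordering $\pi$ of $[n]$, let $g^\pi_i$ be the increase in $f$ when $i$ is added to its predecessors. If $\pi$ sorts $x$ in nonincreasing order, then (Edmonds, 1970; Lovász, 1983)
$$f^L(x)-f(S)\le\langle g^\pi,x-\mathbf 1_S\rangle\qquad\text{for all }S\subseteq[n].\tag{2}$$

Fix an integer $m\ge1$. Round each coordinate of $x$ up to the grid $\{1/m,\dots,1\}$ and call the result $\bar x$. The grid values divide $[n]$ into blocks $I_1,\dots,I_m$, listed in decreasing order of value. Some blocks may be empty. Define
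$$h_b(A)=f(I_1\cup\dots\cup I_{b-1}\cup A),\qquad A\subseteq I_b.$$
Our target is $g=\mathbb E\,g^\pi$, where $\pi$ lists the blocks in order and shuffles each block uniformly. It satisfies (2) at $\bar x$.

Generate the shuffle from independent uniform times $U_i\in[0,1]$. This gives the formula of Owen (1972): for $i\in I_b$,
$$g_i=\int_0^1G_i(z)\,dz,\qquad G_i(z)=\mathbb E\,\partial_ih_b(R),\qquad R=\{u\in I_b:U_u<z\}.\tag{3}$$
We measure the size of a function $h$ on a ground set $I$ by $\rho(h)=2\max h-h(\emptyset)-h(I)$.

**Lemma 2.1.** *For any ordered partition of $[n]$ into blocks, $\sum_b\rho(h_b)\le2$. In particular, $\|g^\pi\|_1\le2$ for every $\pi$.*

### 2.2 Telescoping Series and Expectation Representation

Fix a block $I$ with function $h$, and fix $z\in(0,1)$. Put $\tau=\min\{z,1-z\}$ and $\mu_\ell=2^{-\ell}\tau$. For $\ell\ge1$ define
$$B_\ell=\{u\in I:U_u<z-\mu_\ell\},\qquad Z_\ell=\{u\in I:|U_u-z|\le\mu_\ell\}.$$
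The finite difference at level $\ell$ is
$$\Delta_\ell=h(R)-h(R\,\triangle\,Z_\ell).$$
Let $s_i=1$ if $i\in R$, and $s_i=-1$ otherwise.

**The decoder.** Label the elements by distinct strings of $H=\lceil\log_2n\rceil$ bits. Let $Z_\ell^{r,0}$ and $Z_\ell^{r,1}$ contain the elements of $Z_\ell$ whose $r$-th bit is $0$ and $1$, respectively. Define a string $d_\ell$ whose $r$-th bit is $1$ exactly when
$$|h(B_\ell\cup Z_\ell^{r,1})-h(B_\ell)|>|h(B_\ell\cup Z_\ell^{r,0})-h(B_\ell)|.$$
This takes $2H+1$ simultaneous evaluations. The string $d_\ell$ need not label an element of $Z_\ell$. By convention, $d_0$ equals no label.

Let $\mathbb E_i$ denote expectation with $U_i$ fixed at $z$, and set
$$A_\ell(i)=\mathbb E_i\big[\mathbf 1\{d_\ell=i\}\,\partial_ih(R)\big].$$
Thus $A_0=0$. As the perturbation shrinks, $i$ becomes the only element of $Z_\ell$, which gives the series
$$G_i(z)=\sum_{\ell\ge1}\big(A_\ell(i)-A_{\ell-1}(i)\big).$$
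With $e_i$ the $i$-th coordinate vector, we estimate its $\ell$-th term by
$$X_\ell=\frac{\Delta_\ell}{2\mu_\ell}\sum_{i\in Z_\ell}s_i\big(\mathbf 1\{d_\ell=i\}-\mathbf 1\{d_{\ell-1}=i\}\big)e_i.\tag{4}$$

**Proposition 2.2.** *For every $\ell\ge1$, $\mathbb EX_\ell=A_\ell-A_{\ell-1}$. Moreover, $|A_\ell(i)-G_i(z)|\le n2^{-\ell}$ for every $i\in I$.*

### 2.3 The Construction of the Estimator

**Definition 2.3.** Set $L=\lceil\log_2(2n^2m)\rceil$, $\eta=1/(4nm)$ and $\Lambda=2\ln(2nm)$. Draw the following independently:

- a uniform block index $b\in[m]$ and a uniform level $\ell\in[L]$;
- a point $z\in[\eta,1-\eta]$ with density $1/(\Lambda\min\{z,1-z\})$;
- the times $U_i$.

Compute (4) for $h_b$ and return $\mathsf P=mL\Lambda\tau X_\ell$, extended by zero outside $I_b$.

The estimator needs two decoders and one finite difference. It therefore uses at most $k_0:=4H+4$ evaluations, and all query sets are determined before any value is seen.

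**Theorem 2.4 (Bias).** $\|\mathbb E\mathsf P-g\|_1\le1/m$.

## 3 Variance Analysis of the Telescoping Estimator

The increment (4) carries the weight $1/(2\mu_\ell)$, which grows geometrically with $\ell$. We show that agreement between the decoders cancels this growth.

### 3.1 Theoretical Analysis

**Theorem 3.1.** *The following bounds hold.*

*(a) For every submodular $h$, every $z\in(0,1)$ and every $\ell\ge1$, $\ \mathbb E\|X_\ell\|_2^2\le864\,\rho(h)^2/\tau^2$.*

*(b) $\mathbb E\|\mathsf P\|_2^2\le3456\,mL^2\Lambda^2$.*

The reason for (a) is as follows. If one element dominates the perturbation, both decoders identify it and $X_\ell=0$. A large increment therefore requires *two* influential elements in $Z_{\ell-1}$. Each pair is present with probability proportional to $\mu_\ell^2$, which offsets the squared weight. The full proof is in Appendix C.

**On the choice of the sampling distribution.** Suppose the increments have second moments at most $v_\ell^2$ and level $\ell$ is drawn with probability $p_\ell$. The resulting bound $\sum_\ell v_\ell^2/p_\ell$ is smallest when $p_\ell\propto v_\ell$. This is the Cauchy–Schwarz rule of Ma and Huang (2025). Part (a) gives the same bound at all levels and scales as $1/\tau^2$, which explains both distributions in Definition 2.3.

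**Comparison with Existing Literature.** Sampling marginals along the sorted order, as in Ito (2019), gives second moment $O(n/k)$. Averaging copies of $\mathsf P$ gives $\widetilde O(1+m/k)$. The number of elements is replaced by the number of grid values, at a rounding cost of $O(1/m)$ per round.

### 3.2 Regret of Stochastic Gradient Descent

The algorithm starts at $x_1=(\tfrac12,\dots,\tfrac12)$. In round $t$ it does the following.

1. Play $S_t=\{i:\bar x_{t,i}>s\}$, with $s$ uniform on $[0,1]$.
2. Let $\hat g_t$ be the average of $\lfloor k/k_0\rfloor$ independent copies of $\mathsf P$ for $f_t$ at $x_t$.
3. Let $x_{t+1}$ be the Euclidean projection of $x_t-\nu\hat g_t$ onto $[0,1]^n$.

**Theorem 3.2.** *For all $n\ge2$, $T\ge1$ and $k\ge k_0$,*
$$\mathcal R^*(n,k,T)=O\Big(\sqrt{nT}+\Big(\frac{n\log^5(nT)}{k}\Big)^{1/3}T^{2/3}\Big).$$
*For $k\le n$, the algorithm above attains this bound with suitable $m$ and $\nu$.*

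**Corollary 3.3.** *Let $k\ge k_0$, and let the $f_t$ be i.i.d. with mean $F$. After $T=\widetilde O(n/\epsilon^2+n/(k\epsilon^3))$ rounds, the action $\hat S$ of a uniformly random round satisfies $\mathbb EF(\hat S)\le\min F+\epsilon$.*

## 4 A Matching Lower Bound

**Theorem 4.1.** *There are absolute constants $c,c'>0$ such that, for all sufficiently large $n$ and all $k,T\ge1$ with $kT\le cn^2/\log^2n$,*
$$\mathcal R^*(n,k,T)\ge c'\min\Big\{T,\ \sqrt{nT}+\Big(\frac n{k\log n}\Big)^{1/3}T^{2/3}\Big\}.$$

Together, Theorems 3.2 and 4.1 give the rate in the abstract. They also determine the number of queries needed for the full-information rate. For fixed $\delta>0$ and $n^{1+\delta}\le T\le n^{5/3-\delta}$, regret $O(\sqrt{nT})$ requires, and is attained with, $k=\widetilde\Theta(\sqrt{T/n})$.

The construction has two parts. Each loss hides a signal at one of $m$ positions, and a query can inspect at most five positions. A single hidden set profits from the signals of all rounds, although the observed values do not reveal this set.

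### 4.1 The Hard Functions

Let $Y_1,\dots,Y_m$ be disjoint sets of $N$ elements, carrying signs $y_i\in\{\pm1\}$. Fix a *position* $p\in[m]$. Write $Y_{<p}$ and $Y_{>p}$ for the unions of the earlier and later sets. Define
$$\alpha=\frac{|Y_{<p}\setminus S|}N,\quad\beta=\frac{|Y_{>p}\cap S|}N,\quad\sigma=\frac{|Y_p\cap S|}N,\quad\gamma=\gamma_p(S)=\frac1N\sum_{i\in Y_p\cap S}y_i,$$
and
$$f^\circ(S)=\min\{\beta+\sigma,\ \alpha+\beta-\gamma,\ \alpha+1-\sigma,\ 2\}.\tag{5}$$
We say that $S$ is *at* $p$ if $\alpha<2$ and $\beta<2$.

The four terms of (5) correspond to the four states of two auxiliary bits $(a,c)$. For $s=\mathbf 1\{i\in S\}$, define the cost $\varphi_i(a,c,s)$ by the table below. Elements outside the sets $Y_1,\dots,Y_m$ have cost zero.

| $(a,c)$ | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(0,1)$ |
|---|---|---|---|---|
| $i\in Y_{<p}$ | $0$ | $1-s$ | $1-s$ | $0$ |
| $i\in Y_p$ | $s$ | $-y_is$ | $1-s$ | $2$ |
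| $i\in Y_{>p}$ | $s$ | $s$ | $0$ | $0$ |

Then $f^\circ(S)=\min_{a,c}\frac1N\sum_i\varphi_i(a,c,\mathbf 1\{i\in S\})$.

Now give each element a hidden label $\lambda_i\in\{1,2,3\}$. Each label receives its own auxiliary bits, and disagreement between labels costs $w>0$:
$$f(S)=\min_{a,c\in\{0,1\}^3}\Big[\frac1N\sum_i\varphi_i(a_{\lambda_i},c_{\lambda_i},\mathbf 1\{i\in S\})+w(\max a-\min a)+w(\max c-\min c)\Big].\tag{6}$$

**Lemma 4.2.**

*(a) The function $f$ is submodular. Both $f$ and $f^\circ$ take values in $[-1,2]$.*

*(b) A set is at no more than five positions. If $S$ is not at $p$, then $f^\circ(S)$ is nonnegative and does not depend on $y$. In all cases, $f^\circ(S)\ge-|\gamma_p(S)|$.*

*(c) If the labels are i.i.d., then for each fixed $S$ and $y$, $\ \mathbb P(f(S)\ne f^\circ(S))\le12e^{-w^2N/72}$.*

### 4.2 The Adversary

Given $m$, set
$$N=\Big\lfloor\frac n{8m}\Big\rfloor,\quad D=8m,\quad w=\frac1{64m},\quad\kappa=\frac1{400},\quad K=\Big\lfloor\frac{\kappa^2N}{4\ln(2N+1)}\Big\rfloor.$$

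**The hidden set.** Each element $i$ performs an independent simple symmetric random walk $(V_i^j)_{j\ge0}$ on $\{0,\dots,D\}$, absorbed at both ends. Start $2N$ elements at each of $2,4,\dots,D-2$, and start the remaining elements at $0$. Let $S^\star$ be the set of elements absorbed at $D$.

**Epochs.** Play proceeds in epochs $j=0,\dots,m^2-1$. In epoch $j$, let $v_1>\dots>v_m$ be the integers in $[3m,5m)$ with the parity of $j$. Let $Y_p$ consist of the $N$ lowest-indexed elements with $V_i^j=v_p$, and let $y_i=V_i^{j+1}-V_i^j$.

If some $Y_p$ cannot be filled, or if all epochs have ended, the adversary plays the zero function from then on. All earlier rounds are called *live*.

**A live round.** The adversary draws an active position $p$ uniformly from the positions not yet retired in this epoch. Conditionally on the walks, it draws fresh independent variables $W_i$. Here $W_i$ is uniform on $[0,V_i^{j+1}]$ if $i\in S^\star$, and uniform on $[V_i^{j+1},D]$ otherwise. It sets
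$$\lambda_i=\begin{cases}1,&W_i<v_p-1,\\2,&v_p-1\le W_i<v_p+1,\\3,&W_i\ge v_p+1,\end{cases}$$
and plays the function (6).

**Retirement.** A *hit* is a query that is at the active position. A position is retired after the round in which its number of hits in the epoch reaches $K$. The epoch ends once at least $m/2$ positions are retired.

A round produces $O(k/m)$ hits in expectation, so the epochs last for order $m^4K/k\approx nm^3/(k\log n)$ rounds in total. In each of them $S^\star$ gains order $1/m$ over the learner. Appendix E proves these claims.

## 5 Conclusion

We determined, up to logarithms, the minimax regret of online submodular minimization with simultaneous evaluations for $k\ge4\lceil\log_2n\rceil+4$ and $kT\le cn^2/\log^2n$. Telescoping over perturbation sizes removes the polynomial dependence on $n$ from the second moment of the estimator. What remains is the cost of choosing where in the sorted order to query. Theorem 4.1 shows that every learner pays this cost against an adaptive adversary.

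# Appendix

## A Additional Background

**Submodular minimization from function values.** The closest work is Ito (2019). Feedback limited to the loss of the chosen action is studied by Hazan and Kale (2012), Lattimore (2024) and Farzin et al. (2026). Chakrabarty et al. (2017) and Axelrod et al. (2020) sample Lovász subgradients cheaply in the offline problem. Their methods use sequential binary search and reuse information about one fixed function, and neither is available here.

**Origins of the estimator.** Randomized telescoping is a standard debiasing device (Rhee and Glynn, 2015). Chen (2020) applied it to finite differences, and Ma and Huang (2025) developed the general family and its optimal sampling rule. In their smooth setting, Taylor's theorem makes the increments small. In ours, agreement of the decoders does. Bitwise decoding and subsampling at geometric rates come from group testing and streaming algorithms (Cormode and Muthukrishnan, 2005; Monemizadeh and Woodruff, 2010).

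**Origins of the lower bound.** Making a function exactly independent of a hidden partition on typical sets is the idea behind symmetry gaps (Vondrák, 2013) and lower bounds for parallel minimization (Chakrabarty et al., 2021). Chakrabarty et al. (2022) conceal one submodular function behind another until the query matches a key. Function (5) is a version of that device which tolerates errors in the key. We prove all the properties that we use.

## B Bias Analysis

**Proof of Lemma 2.1.** Let $C_b\subseteq I_b$ maximize $h_b$. Add $C_1,C_2,\dots$ to the empty set in order. By submodularity, step $b$ increases $f$ by at least $h_b(C_b)-h_b(\emptyset)$. Hence
$$\sum_b\big(h_b(C_b)-h_b(\emptyset)\big)\le f\Big(\bigcup_bC_b\Big)-f(\emptyset).$$
Also, $\sum_b(h_b(I_b)-h_b(\emptyset))=f([n])-f(\emptyset)$. Subtracting this identity from twice the inequality gives
$$\sum_b\rho(h_b)\le2f\Big(\bigcup_bC_b\Big)-f(\emptyset)-f([n])\le2.$$
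For singleton blocks in the order $\pi$, the block $\{i\}$ has $\rho=|g_i^\pi|$. ∎

**Proof of Proposition 2.2.** Let $\mathcal F_\ell$ be generated by $(B_j,Z_j)_{j\le\ell}$. Both $d_\ell$ and $d_{\ell-1}$ are $\mathcal F_\ell$-measurable. Given $\mathcal F_\ell$, the signs $(s_u)_{u\in Z_\ell}$ are independent and uniform, and $R\triangle Z_\ell$ is obtained by reversing all of them. So, for $i\in Z_\ell$,
$$\mathbb E[s_i\Delta_\ell\mid\mathcal F_\ell]=2\,\mathbb E[s_ih(R)\mid\mathcal F_\ell]=\mathbb E[\partial_ih(R)\mid\mathcal F_\ell].$$
Since $\mathbb P(i\in Z_\ell)=2\mu_\ell$,
$$\mathbb E(X_\ell)_i=\mathbb E\big[(\mathbf 1\{d_\ell=i\}-\mathbf 1\{d_{\ell-1}=i\})\,\partial_ih(R)\ \big|\ i\in Z_\ell\big].$$
On the event $i\in Z_\ell$, the integrand does not depend on the exact value of $U_i$. We may therefore fix $U_i=z$, which proves the first claim.

If $Z_\ell=\{i\}$, then either $\partial_ih(R)=0$ or every bit is decoded correctly and $d_\ell=i$. Since $|\partial_ih|\le1$,
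$$|A_\ell(i)-G_i(z)|\le\mathbb P(Z_\ell\ne\{i\}\mid U_i=z)\le2n\mu_\ell\le n2^{-\ell}.\qquad∎$$

**Proof of Theorem 2.4.** The factor $mL\Lambda\tau$ is the reciprocal of the sampling density of $(b,\ell,z)$. By Proposition 2.2, the sum over levels telescopes, and $\mathbb E\mathsf P_i=\int_\eta^{1-\eta}A_L(i)\,dz$. Comparing with (3), each coordinate has bias at most $2\eta+n2^{-L}\le1/(nm)$. ∎

## C Variance Analysis

Fix $h$ and $z$. For $u\in Z_1$, define the envelope
$$\theta_u=\max\{|\partial_uh(A)|:B_1\subseteq A\subseteq B_1\cup Z_1\},\qquad\Theta=\sum_{u\in Z_1}\theta_u.$$
These variables are $\mathcal F_1$-measurable.

### C.1 Second Moment of the Envelope

**Lemma C.1.** $\mathbb E\Theta^2\le18\rho(h)^2$.

*Proof.* Let $\psi_u(A)=\max\{\partial_uh(A),0\}$ and $M=\max h-h(\emptyset)$. The function $\psi_u$ is nonincreasing and does not depend on whether $u\in A$. For every $A$,
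$$\sum_{u\in A}\psi_u(A)\le M.\tag{7}$$
To see this, add the elements of $A$ with $\psi_u(A)>0$ to the empty set one at a time. Each raises $h$ by at least $\psi_u(A)$. In particular, $\psi_u\le\psi_u(\{u\})\le M$.

An element lies in $Z_1$ with probability $\tau$, and in $B_1$ with probability $q=z-\tau/2\ge\tau/2$. We bound the second moment of $\Psi=\sum_{u\in Z_1}\psi_u(B_1)$.

Since $\psi_u(B_1)$ is independent of $U_u$, the diagonal terms satisfy
$$\mathbb E\sum_{u\in Z_1}\psi_u(B_1)^2\le M\,\frac\tau q\,\mathbb E\sum_{u\in B_1}\psi_u(B_1)\le2M^2.$$

For the other terms, let $B'$ and $B''$ contain the elements with times in $[0,q/2)$ and $[q/2,q)$, respectively. For $u\ne v$, independence and monotonicity give
$$\begin{aligned}
\mathbb E\big[\mathbf 1\{u,v\in Z_1\}\psi_u(B_1)\psi_v(B_1)\big]
&=\tau^2\,\mathbb E\big[\psi_u(B_1\setminus\{u,v\})\,\psi_v(B_1\setminus\{u,v\})\big]\\
&\le\tau^2\,\mathbb E\big[\psi_u(B'\setminus\{u,v\})\,\psi_v(B''\setminus\{u,v\})\big]\\
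&=(2\tau/q)^2\,\mathbb E\big[\mathbf 1\{u\in B',v\in B''\}\psi_u(B')\psi_v(B'')\big].
\end{aligned}$$
By (7), the sum over $u\ne v$ is at most $16M^2$. Thus $\mathbb E\Psi^2\le18M^2$.

Apply the same argument to the submodular function $A\mapsto h(I\setminus A)$, with time reversed. It shows that
$$\Psi'=\sum_{u\in Z_1}\max\{-\partial_uh(B_1\cup Z_1),0\}$$
has second moment at most $18M'^2$, where $M'=\max h-h(I)$. Submodularity gives $\Theta\le\Psi+\Psi'$. Minkowski's inequality and $M+M'=\rho(h)$ complete the proof. ∎

### C.2 Proof of Theorem 3.1

For $\ell=1$ we have $|\Delta_1|\le\Theta$, so $\|X_1\|_2^2\le\Theta^2/\tau^2$. Lemma C.1 gives (a) in this case.

Let $\ell\ge2$. If $Z_{\ell-1}$ is empty, then $X_\ell=0$. Otherwise, let $u^*$ maximize $\theta_u$ over $Z_{\ell-1}$, and set
$$E=\sum_{u\in Z_{\ell-1}}\theta_u,\qquad r=E-\theta_{u^*},\qquad a=\partial_{u^*}h(B_{\ell-1}).$$
Take any $A$ with $B_{\ell-1}\subseteq A\subseteq B_{\ell-1}\cup Z_{\ell-1}$. Build it from $B_{\ell-1}$, adding $u^*$ first if $u^*\in A$. This shows that
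$$\big|h(A)-h(B_{\ell-1})-a\mathbf 1\{u^*\in A\}\big|\le r.\tag{8}$$
Every set queried for $X_\ell$ is of this form. There are two cases.

- **Case $u^*\in Z_\ell$ and $|a|>4r$.** By (8), in each comparison made by either decoder, the side containing $u^*$ exceeds $2r$ and the other side is at most $2r$. Hence $d_\ell=d_{\ell-1}=u^*$ and $X_\ell=0$.
- **Case $u^*\notin Z_\ell$ or $|a|\le4r$.** By (8), $|\Delta_\ell|\le6r$.

We also always have $|\Delta_\ell|\le E$. Therefore
$$\Delta_\ell^2\,\mathbf 1\{X_\ell\ne0\}\le6rE\le6\sum_{u\in Z_{\ell-1}}\theta_u(E-\theta_u)=6\sum_{\substack{u,v\in Z_{\ell-1}\\u\ne v}}\theta_u\theta_v.$$

Given $\mathcal F_1$, the elements of $Z_1$ belong to $Z_{\ell-1}$ independently with probability $\mu_{\ell-1}/\mu_1$. The vector $X_\ell$ has at most two nonzero coordinates, each of magnitude $|\Delta_\ell|/(2\mu_\ell)$. So
$$\mathbb E\|X_\ell\|_2^2\le\frac{6}{2\mu_\ell^2}\Big(\frac{\mu_{\ell-1}}{\mu_1}\Big)^2\mathbb E\Theta^2=\frac{48}{\tau^2}\,\mathbb E\Theta^2\le\frac{864\rho(h)^2}{\tau^2}.$$
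This proves (a). For (b), part (a) and Lemma 2.1 give
$$\mathbb E\|\mathsf P\|_2^2\le864\,mL^2\Lambda^2\sum_b\rho(h_b)^2\le3456\,mL^2\Lambda^2.\qquad∎$$

## D Regret Analysis

**Proof of Theorem 3.2.** Let $\mathbb E_t$ condition on the past and on $f_t$. Let $g_t$ be the target of Section 2.1 for $f_t$ at $x_t$, and let $\bar g_t=\mathbb E_t\hat g_t$. Lemma 2.1 and Theorem 2.4 give $\|\bar g_t\|_2\le3$. By Theorem 3.1,
$$\mathbb E_t\|\hat g_t\|_2^2\le\Gamma:=9+\frac{3456\,mL^2\Lambda^2}{\lfloor k/k_0\rfloor}=O\Big(1+\frac{m\log^5(nm)}k\Big).$$

We have $\mathbb E_tf_t(S_t)=f_t^L(\bar x_t)$. For every $S$, inequality (2), Lemma 2.1 and Theorem 2.4 yield
$$f_t^L(\bar x_t)-f_t(S)\le\langle g_t,\bar x_t-\mathbf 1_S\rangle\le\langle\bar g_t,x_t-\mathbf 1_S\rangle+\frac3m.$$

Write $\bar g_t=\hat g_t+\xi_t$. Projected gradient descent satisfies, for every $S$ (Zinkevich, 2003),
$$\sum_t\langle\hat g_t,x_t-\mathbf 1_S\rangle\le\frac n{8\nu}+\frac\nu2\sum_t\|\hat g_t\|_2^2.$$
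With $\nu=\frac12\sqrt{n/(T\Gamma)}$, the right side has expectation at most $\frac12\sqrt{nT\Gamma}$.

The $\xi_t$ are martingale differences with second moments at most $\Gamma$. Hence
$$\mathbb E\max_S\sum_t\langle\xi_t,x_t-\mathbf 1_S\rangle=\tfrac12\,\mathbb E\Big\|\sum_t\xi_t\Big\|_1\le\tfrac12\sqrt{nT\Gamma}.$$
Altogether, $\mathcal R\le\sqrt{nT\Gamma}+3T/m$.

Suppose $k\le n$, and let $m_*=(kT/(n\log^5(nT)))^{1/3}$. If $m_*<1$, the claimed bound exceeds $T$ and is trivial. Otherwise take $m=\lceil m_*\rceil$. Then $\log(nm)=O(\log(nT))$, and substitution gives the claim.

If $k>n$, query all prefixes of an ordering $\pi$ that sorts $x_t$. Running the same method with $g^\pi$ and without rounding gives regret $O(\sqrt{nT})$. ∎

**Proof of Corollary 3.3.** Since $f_t$ is independent of $S_t$, we have $\mathbb EF(\hat S)-\min F\le\mathcal R/T$. Apply Theorem 3.2. ∎

## E Lower Bound Analysis

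### E.1 Proof of Lemma 4.2

**(a)** We first check that each $\varphi_i$ is submodular in $(a,c,s)$. For $i\in Y_{<p}$ it equals $a(1-s)$, and for $i\in Y_{>p}$ it equals $(1-c)s$. Both are submodular.

For $i\in Y_p$, the marginal of $s$ in the states $(0,0),(1,0),(0,1),(1,1)$ is $1,-y_i,0,-1$, respectively. This is nonincreasing in both $a$ and $c$. The remaining condition is
$$\varphi_i(1,0,s)+\varphi_i(0,1,s)=2-y_is\ge1=\varphi_i(0,0,s)+\varphi_i(1,1,s).$$

The penalties in (6) are hyperedge cut functions, which are submodular. So the bracket in (6) is jointly submodular in $(S,a,c)$. Minimizing over some variables preserves submodularity: apply the joint inequality to the minimizers for two sets.

Finally, $f\le f^\circ\le2$. Only the $N$ elements of $Y_p$ can have negative cost, each at least $-1$, so $f\ge-1$.

**(b)** Suppose $S$ is at $p$ and at $p'>p$. Each element of the sets strictly between them counts toward $\beta$ at $p$ or toward $\alpha$ at $p'$. Hence $p'-p-1<4$, so there are at most five such positions.

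If $\alpha\ge2$, the second term of (5) is at least the first. If $\beta\ge2$, it is at least the third. In either case it can be deleted, and the remaining terms are nonnegative and free of $y$. The last claim is immediate from (5).

**(c)** Let $q_\lambda$ be the probability of label $\lambda$, and fix a state $(a,c)$. Outside $Y_p$, all costs are $0$ or $1$. Keep $3N$ of those with cost $1$, or all of them if there are fewer, and keep all of $Y_p$.

The total kept cost, divided by $N$, is either the full normalized cost of this state or at least $2$. In both cases it is at least $f^\circ(S)$.

The kept cost with label $\lambda$, divided by $N$, is a sum of at most $4N$ independent variables, each ranging over an interval of length at most $2/N$. By Hoeffding's inequality, it is at least $q_\lambda f^\circ(S)-w/3$, except with probability $e^{-w^2N/72}$. The discarded costs are nonnegative, so the same bound holds for the full cost with label $\lambda$.

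Take a union bound over three labels and four states. Outside the exceptional event, any assignment in (6) on which the labels disagree costs at least
$$\sum_\lambda\big(q_\lambda f^\circ(S)-w/3\big)+w=f^\circ(S).$$
The minimum over assignments on which they agree is exactly $f^\circ(S)$. ∎

### E.2 Proof of Theorem 4.1

**The term $\sqrt{nT}$.** This part is standard. If $T\ge n$, devote $\lfloor T/n\rfloor$ rounds to each element $i$. In each such round, let a fair coin choose between the losses $\mathbf 1\{i\in S\}$ and $\mathbf 1\{i\notin S\}$. The best set in hindsight gains $\Omega(\sqrt{T/n})$ per element. If $T<n$, use $T$ elements once each. The regret is $\Omega(\min\{T,\sqrt{nT}\})$.

It remains to prove a bound of order $\min\{T,(n/(k\log n))^{1/3}T^{2/3}\}$. We use the adversary of Section 4.2. The map $f\mapsto(f+1)/3$ puts its losses in $[0,1]$ and divides the regret by three.

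**Parameters.** Take $m=\lceil(C_1kT\log n/n)^{1/3}\rceil$. For $N$ larger than an absolute constant, $K\ge c_1n/(m\log n)$ with $c_1>0$ absolute. Set $C_1=80/c_1$. Given any constant $C_2$, taking $c$ small and $n$ large ensures
$$m^4K\ge80kT,\qquad N\ge C_2m^2\log n.\tag{9}$$
We choose $C_2$ so large that each of the three exponentially small probabilities below is at most $n^{-2}$. This is possible because $kT\le n^2$ and $m\le n^{1/3}$.

**Step 1: An ideal game.** Consider the game in which the adversary follows the same rules but answers queries with $f_t^\circ$ instead of $f_t$. Fix the learner's random seed and the seeds used to draw active positions.

In this game, the event that round $t$ lies in epoch $j$ is determined by $V^0,\dots,V^{j+1}$. So are the action, the queries and the active position of that round. Condition on all this information. By the Markov property and the gambler's ruin formula, the events $\{i\in S^\star\}$ are independent with probabilities $V_i^{j+1}/D$.

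It follows that the variables $W_i$ of round $t$ are conditionally i.i.d. uniform on $[0,D]$. The labels are therefore conditionally i.i.d., and label $2$ has probability $2/D$.

By Lemma 4.2(c), the probability that $f_t\ne f_t^\circ$ on some action or query of the ideal game is at most
$$12T(k+1)e^{-w^2N/72}\le n^{-2}.$$
Outside this event the real and ideal games coincide. Each round's loss difference lies in $[-3,3]$, so
$$\mathcal R\ge\sum_t\mathbb E\big[f_t^\circ(S_t)-f_t(S^\star)\big]-6Tn^{-2}.\tag{10}$$
Here and below, expectations refer to the ideal game.

**Step 2: Each round is likely to be live.** Consider an epoch $j<m^2$ and one of its levels $v_p$. The transition kernel of the walk between interior points is symmetric. Hence the expected number of elements at $v_p$ at time $j$ equals $2N$ times the probability that a walk started at $v_p$ survives $j$ steps.

By Kolmogorov's maximal inequality, this probability is at least $1-j/(3m)^2\ge8/9$. A Chernoff bound shows that all the sets $Y_p$ can be filled, except with probability $m^3e^{-N/6}\le n^{-2}$.

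In a live round, more than $m/2$ positions are unretired, and the queries do not depend on the draw of the active position. By Lemma 4.2(b), the expected number of hits is at most $10k/m$. Completing all epochs takes at least $m^3K/2$ hits. By Markov's inequality and (9), this happens within $T$ rounds with probability at most
$$\frac{20kT}{m^4K}\le\frac14.$$
Thus each round is live with probability at least $3/4-n^{-2}$.

**Step 3: The learner knows little about unretired positions.** Let $\mathcal B_t$ be the event that round $t$ is live and some unretired position $p$ has $|\gamma_p(S_t)|>\kappa$ or $|\gamma_p(Y_p)|>\kappa$.

Fix $t$, an epoch $j$ and a position $p$. Condition on the seeds, on $V^0,\dots,V^j$, and on the epoch's signs outside $Y_p$. The signs on $Y_p$ remain independent and uniform.

By Lemma 4.2(b), these signs affect the epoch only through the integers $\sum_{i\in Q\cap Y_p}y_i$, where $Q$ ranges over the hits at $p$. If $p$ is unretired at the start of round $t$, there have been fewer than $K$ such hits. The action $S_t$ is determined by the list of these integers, padded to length $K$. It therefore belongs to a fixed family of at most
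$$(2N+1)^K\le e^{\kappa^2N/4}$$
sets.

For each fixed $S$, Hoeffding's inequality gives $\mathbb P(|\gamma_p(S)|>\kappa)\le2e^{-\kappa^2N/2}$. Take a union bound over this family, the set $Y_p$, and all pairs $(j,p)$. We obtain
$$\mathbb P(\mathcal B_t)\le4m^3e^{-\kappa^2N/4}\le n^{-2}.$$

**Step 4: The gap in one round.** Condition on the history, the action $S_t$ and $V^0,\dots,V^{j+1}$, but not on the active position. Suppose round $t$ is live and $\mathcal B_t$ does not occur.

The action is at the active position with probability at most $10/m$. By Lemma 4.2(b), the conditional expectation of $f_t^\circ(S_t)$ is at least $-10\kappa/m$.

To bound $f_t(S^\star)$, use the states $(1,1)$, $(1,0)$ and $(0,0)$ for labels $1$, $2$ and $3$ in (6). The penalties total $2w$. Almost surely, $i\in S^\star$ exactly when $W_i<V_i^{j+1}$. The costs are as follows.

- If $i\in Y_{<p}$, then $V_i^{j+1}\ge v_p+1$. So $i\in S^\star$ when its label is $1$ or $2$, and its cost is zero for every label.
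- If $i\in Y_{>p}$, then $V_i^{j+1}\le v_p-1$. So $i\notin S^\star$ when its label is $2$ or $3$, and its cost is zero for every label.
- If $i\in Y_p$, then $V_i^{j+1}=v_p+y_i$. Its cost is zero for labels $1$ and $3$, and $-\mathbf 1\{y_i=1\}$ for label $2$.

At least $(1-\kappa)N/2$ elements of $Y_p$ have $y_i=1$. By Step 1, each has label $2$ with conditional probability $2/D=1/(4m)$. The conditional expectation of $f_t^\circ(S_t)-f_t(S^\star)$ is therefore at least
$$\frac{1-\kappa}{8m}-2w-\frac{10\kappa}m\ge\frac1{16m}.$$

**Step 5: Summation.** The gap is zero in rounds that are not live, and at least $-3$ on $\mathcal B_t$. Substituting Steps 2–4 into (10) gives, for large $n$,
$$\mathcal R\ge T\Big(\frac{3/4-2n^{-2}}{16m}-9n^{-2}\Big)\ge\frac T{32m}.$$
By the choice of $m$, this is of order $\min\{T,(n/(k\log n))^{1/3}T^{2/3}\}$. Taking the larger of this bound and the first one proves the theorem. ∎

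## F Limitations

The adversary in Theorem 4.1 reacts to past queries, so the $T^{2/3}$ lower bound does not cover oblivious or i.i.d. losses. For Ito's stochastic problem we obtain an improved upper bound, which we know to be tight up to logarithms only when $k$ is at least $1/\epsilon$ up to logarithms. We do not determine the minimax regret for $kT$ beyond $n^2/\log^2n$, or for growing $k$ below $4\lceil\log_2n\rceil+4$. Finally, the model assumes exact evaluations of each $f_t$ and charges the learner only for its action, not for its queries.
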